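# Online-to-Batch Conversion to a Single Cost-Sensitive Rule for Monotone Non-Decomposable Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for concave confusion-matrix metrics obtain population guarantees by returning a random mixture of their iterates. We show that one deterministic cost-sensitive rule can be returned instead, at a statistical cost logarithmic in the number of classes $m$. We assume a fixed conditional probability estimator whose output has a density. We need no bound on that density and no margin condition.

For monotone, smooth, concave multi-class utilities, our rule has population regret $O(\min\{(\ln m/n)^{2/3},\,m/n\})$ plus the estimation error, compared with the $O(n^{-1/2})$ known for the mixture. The last iterate and the empirical optimum can both have constant regret when $m>4n$.

Without concavity, we convert any online multi-class algorithm into a single rule. For every class, its false-positive and false-negative masses exceed those of the mixture by at most a factor $1+O(\varepsilon)$, an additive $O(\ln m/(\varepsilon n))$, and the estimation error. For worst-class recall and $F_1$ on nearly balanced classes, this loss matches a lower bound for all learners. Both results follow from a dimension-free generalization theorem for a randomly perturbed quadratic program.

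## 1 Introduction

Metrics such as the G-mean, macro-$F_1$ and worst-class recall are nonlinear functions of the confusion matrix. Their optimal classifiers are nevertheless simple. Under monotonicity and continuity conditions, it suffices to multiply the class probabilities by one matrix and predict the largest coordinate [Narasimhan et al., 2015]. Such a rule is easy to store and inspect, and it always gives the same answer on the same input.

The general algorithms with finite-sample guarantees return something else. Kotłowski et al. [2026] connect online prediction on a test sequence with Population Utility (PU). For one linear-fractional ratio, the final rule of their algorithm has PU regret $O(n^{-1/2})$. For smooth concave utilities, they obtain this rate for a random mixture of the $n$ rules visited by OMMA [Kotłowski et al., 2024], and they list the mixing as a limitation.

The limitation is hard to remove because the confusion matrix of a rule can change arbitrarily fast with its costs. If much of the input mass lies near a decision boundary, nearly correct costs can give a poor classifier. The $m^2$ costs must then be fitted to the data at an unknown and arbitrarily fine scale, and such a fit can overfit. We show that a small random perturbation of the fitting problem prevents this at all scales.

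**Our contribution.** The guarantees for returned rules assume a fixed conditional probability estimator (CPE) whose output has a density. They include an additive term for its error.

- We prove that a perturbed cost-fitting program generalizes at a rate independent of the dimension and of the density (Theorem 3.2).
- For monotone, smooth, concave multi-class utilities, we return one rule with PU regret $O(\min\{(\ln m/n)^{2/3},m/n\})$ (Theorem 4.2). This removes the mixing, and improves on the rate $n^{-1/2}$ once $n\gg\ln^4 m$. The last iterate and the unperturbed empirical optimum both fail (Proposition 4.1).
- For any online algorithm, we return one rule that nearly preserves both error types of every class (Theorem 5.1). This covers non-concave metrics such as macro-$F_1$, as well as budgeted multi-label prediction. In the multi-class case it needs $O(\ln m)$ inputs per class at fixed accuracy, and Theorem 5.3 gives a lower bound of the same order.

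**Related work.** The batch analyses of Narasimhan et al. [2015, 2024] use uniform convergence over cost-sensitive rules, which costs $\tilde O(m/\sqrt n)$. Their efficient methods for concave metrics return mixtures. Chzhen et al. [2025] learn a randomized softmax rule under linear constraints. Cotter et al. [2019] derandomize by hashing the input, which does not give a cost-sensitive rule.

In dual terms, we seek a point at which a convex population objective has a small gradient. The dimension-free bounds of Foster et al. [2019] for this task depend on the logarithm of a smoothness constant, which is unbounded here. The task also resembles learning market-clearing prices. There, Hsu et al. [2016] require a supply of $\tilde O(m/\varepsilon^2)$ per good and show that the relevant VC dimension is $\Omega(m)$.

Our perturbation is the objective perturbation of Chaudhuri et al. [2011], a relative of Follow the Perturbed Leader [Kalai and Vempala, 2005]. The change of variables in Lemma 3.1 comes from Chaudhuri et al., and the limiting argument follows Kifer et al. [2012]. Those works assume smooth losses to prove differential privacy, which implies generalization [Dwork et al., 2015]. Our losses are not smooth and our procedure is not private. Our observation is that one of the two privacy inequalities survives, and that it suffices.

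## 2 Problem setup

We observe an even number $n\ge4$ of i.i.d. pairs $(x_t,y_t)$. Until Section 5, labels and predictions are one-hot vectors $e_1,\dots,e_m$, with $m\ge2$. Let $\eta(x)=\mathbb E[y\mid x]$ and $p_j=\mathbb E[y_j]$. The CPE $\hat\eta$ is fixed before the stream starts, and
$$\mathrm{Err}_j=\mathbb E|\hat\eta_j(x)-\eta_j(x)|,\qquad \mathrm{Err}=\sum_j\mathrm{Err}_j .$$
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the entrywise Euclidean, $\ell_1$ and maximum norms. The letter $c$ denotes universal constants.

For a randomized classifier $h$, let $h(x)$ be its mean prediction. Its true and CPE-based confusion matrices are
$$C(h)=\mathbb E[\eta(x)h(x)^\top],\qquad \widehat C(h)=\mathbb E[\hat\eta(x)h(x)^\top].$$
Both lie in the set $\mathcal C$ of nonnegative matrices whose entries sum to one, and $\|C(h)-\widehat C(h)\|\le\mathrm{Err}$. For a utility $\psi$, the PU regret of a returned classifier $\hat h$ is
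$$R_n^{\mathrm{PU}}=\sup_h\psi(C(h))-\mathbb E\,\psi(C(\hat h)).$$

**Cost-sensitive rules.** For $G\in\mathbb R^{m\times m}$, the rule $h_G$ predicts the class $j$ that maximizes $(G^\top\hat\eta(x))_j$, with ties resolved by index. It maximizes $G\cdot\widehat C(h)$ over all classifiers.

**Assumption 2.1** (Continuity). *The law of $\hat\eta(x)$ has a density on the probability simplex.*

Some such assumption is needed, since a constant CPE makes every rule constant. Any CPE satisfies it after mixing with an arbitrarily small amount of uniform noise, regarded as part of the input. This amounts to breaking near-ties at random.

**Monotone utilities.** We call a differentiable $\psi$ *monotone* if correcting a mistake never lowers it, that is,
$$\nabla\psi(C)\in\Theta_0:=\{G: G_{ii}\ge G_{ij}\text{ for all }i,j\}\qquad\text{for all }C\in\mathcal C .$$

## 3 Perturbed Cost Fitting

Both conversions use the same subroutine. Let $\mathcal Y$ be a finite set of predictions, and let $a(x,\hat y)\in\mathbb R^d$ satisfy $\|a(x,\hat y)\|_1\le\Delta$. A vector $\theta$ defines the rule that maximizes $\theta\cdot a(x,\hat y)$ over $\hat y$. Let $\bar a(\theta)$ be the expected value of $a$ under this rule. We call $x$ *tied* at $\theta$ if the maximizer is not unique.

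**Algorithm 1** (Perturbed cost fitting)

*Input:* a nonempty closed polyhedron $\Theta\subseteq\mathbb R^d$, vectors $\theta_0,\tau\in\mathbb R^d$, and $M,\varepsilon,\nu>0$.

1. Draw $N\sim\mathrm{Poisson}(\nu)$, and take a sample $S$ of $N$ fresh inputs.
2. Draw $\xi\in\mathbb R^d$ with independent Laplace coordinates of scale $\Delta/(\varepsilon\nu)$.
3. Return
$$\hat\theta=\operatorname*{argmin}_{\theta\in\Theta}\ \frac1\nu\sum_{x\in S}\max_{\hat y}\theta\cdot a(x,\hat y)-\theta\cdot(\tau+\xi)+\frac{\|\theta-\theta_0\|^2}{2M}.\tag{1}$$

Problem (1) is a convex quadratic program with $d+N$ variables, and it uses no labels. With $\Pi_\Theta$ denoting Euclidean projection, its optimality condition is
$$\hat\theta=\Pi_\Theta\big(\theta_0+M(\tau+\xi-A)\big),\qquad A=\frac1\nu\sum_{x\in S}a_x.\tag{2}$$
Here $a_x$ is a convex combination of the vectors $a(x,\hat y)$ that are optimal at $\hat\theta$. Thus $A$ is the in-sample outcome, with tied inputs split fractionally.

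Let $P_S$ be the law of $\hat\theta$ for a fixed sample $S$.

**Lemma 3.1** (Insertion inequality). *For every finite multiset $S$, input $x$ and Borel set $B$,*
$$P_{S+x}(B)\ge e^{-\varepsilon}P_S(B).$$

Inserting a convex loss shifts the gradient slightly and can only increase the Hessian determinant. The reverse inequality is false in general, because inserting $x$ creates a positive probability that $x$ is exactly tied.

The lemma says that, given $\hat\theta$, no kind of input is much underrepresented in $S$. Since $S$ has only about $\nu$ points, there is also little room for overrepresentation. The next theorem makes both statements precise.

**Theorem 3.2** (Dimension-free generalization). *Algorithm 1 has the following properties.*

*(i) For every measurable $u(x,\theta)\in[0,1]$ and $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\mathbb E_x\,u(x,\hat\theta)\le e^{2\varepsilon}\Big(\frac1\nu\sum_{x\in S}u(x,\hat\theta)+\frac{\ell}{\varepsilon\nu}\Big).$$

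*(ii) Suppose that $\|a(x,\hat y)\|\le1$, and that tied inputs have probability zero at every $\theta\in\Theta$. Then*
$$\big(\mathbb E\|A-\bar a(\hat\theta)\|^2\big)^{1/2}\le4\varepsilon+\frac{11}{\sqrt\nu}.$$

Below, an online algorithm is observed for $T=n/2$ rounds. Algorithm 1 then takes $S$ from the remaining inputs, with $\nu=n/4$. The *overflow* event $N>n/2$ has probability at most $e^{-\nu/3}$, and on it we return a default rule. The online predictions can continue unchanged throughout.

## 4 Concave Utilities

In this section $\psi$ is monotone and $L$-Lipschitz on $\mathcal C$. It is also the restriction of a concave function on $\mathbb R^{m\times m}$ with $M$-Lipschitz gradient. We first show that the two natural candidates for a single rule fail.

**Proposition 4.1** (Unperturbed rules fail). *For every $n$ and $m>4n$, there are such a utility with $M=1$ and a distribution, with an exact CPE satisfying Assumption 2.1, for which $h_{\nabla\psi(C)}$ has PU regret at least $1/200$ in both of these cases:*

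*(a) $C$ is the final state of OMMA, updated with either labels or CPE values;*

*(b) $C$ maximizes $\psi$ over the matrices $\frac1n\sum_t\hat\eta(x_t)q_t^\top$, where the $q_t$ are probability vectors.*

Our method uses the OMMA state as the center of a perturbed fit.

**Algorithm 2** (A single rule for concave utilities)

1. Start from any $C_0\in\mathcal C$. For $t=1,\dots,T$, let $\hat y_t=h_{\nabla\psi(C_{t-1})}(x_t)$ and
$$C_t=(1-\gamma_t)C_{t-1}+\gamma_t\,\hat\eta(x_t)\hat y_t^\top,\qquad\gamma_t=\frac2{t+1}.$$
2. Set $G_T=\nabla\psi(C_T)$, $\kappa=M/n$ and $\varepsilon=\min\{(\ln m/n)^{1/3},(m/n)^{1/2}\}$.
3. Run Algorithm 1 with $a(x,\hat y)=\hat\eta(x)\hat y^\top$, $\Delta=1$, $\Theta=\Theta_0+\kappa I$, $\theta_0=G_T+\kappa I$ and $\tau=C_T$.
4. Return $h_{\hat\theta}$, or $h_{G_T}$ on overflow.

Step 1 is label-oblivious OMMA with the usual Frank–Wolfe step size, which Neely [2019] analyzed for stochastic scheduling.

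**Theorem 4.2** (PU regret of a single rule). *Under Assumption 2.1 and the above assumptions on $\psi$, Algorithm 2 satisfies*
$$R_n^{\mathrm{PU}}\le cM\min\Big\{\Big(\frac{\ln m}{n}\Big)^{2/3},\ \frac mn\Big\}+2L\,\mathrm{Err}.$$
*If concavity and $M$-smoothness are assumed only on $\mathcal C$, the same holds with $M\ln n$ in place of $M$, in both the algorithm and the bound.*

For comparison, Theorem 3.3 of Kotłowski et al. [2026] gives $O(M\ln n/n)+L/\sqrt n+2L\,\mathrm{Err}$ for a mixture of $n$ rules. It needs neither monotonicity nor a density. On the instance of Proposition 4.1 with $m=4n+1$, Algorithm 2 has regret $O((\ln n/n)^{2/3})$.

## 5 Class-wise Linear-Fractional Utilities

We now drop concavity and preserve the errors of each class directly. We also allow multi-label problems, with an arbitrary set $\mathcal Y\subseteq\{0,1\}^m$ of permitted predictions. In that case Assumption 2.1 means a density on $[0,1]^m$.

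Define
$$\mathrm{fp}_j(h)=\mathbb E[(1-\eta_j)h_j],\qquad \mathrm{fn}_j(h)=\mathbb E[\eta_j(1-h_j)].$$
Collect the CPE-based errors of one prediction in the vector
$$r(x,\hat y)=\big((1-\hat\eta_j(x))\hat y_j,\ \hat\eta_j(x)(1-\hat y_j)\big)_{j\le m}\in[0,1]^{2m}.$$
Let $\Delta\ge1$ bound $\|r\|_1$. In multi-class problems we can take $\Delta=2$. If at most $k$ labels are predicted and $\sum_j\hat\eta_j\le k'$, we can take $\Delta=k+k'$.

Consider any online algorithm. Let $h_t$ be the classifier it uses at round $t$, and let $\bar h=\frac1T\sum_{t\le T}h_t$ be its online-to-batch mixture. Scalars are added to vectors coordinatewise.

**Algorithm 3** (Class-wise conversion)

1. Record $\hat r=\frac1T\sum_{t\le T}r(x_t,\hat y_t)$.
2. Set $\ell=\ln(11m/\delta)$, $\sigma=\ell/(\varepsilon\nu)$ and $b=e^{2\varepsilon}(\hat r+\sigma)+(1+\Delta)\sigma$.
3. Run Algorithm 1 with $a=-r$, $\Theta=[1,\infty)^{2m}$, $\theta_0=\mathbf 1$, $\tau=-b$ and $M=4\Delta/\sigma^2$. On overflow, set $\hat\theta=\mathbf 1$.
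4. Return
$$\hat h(x)=\operatorname*{argmax}_{\hat y\in\mathcal Y}\sum_j\hat y_j\big[(\hat\theta_j^{\mathrm{fp}}+\hat\theta_j^{\mathrm{fn}})\hat\eta_j(x)-\hat\theta_j^{\mathrm{fp}}\big].$$

The conversion keeps only $2m$ numbers from the online run, and it does not need to know the utility.

**Theorem 5.1** (Class-wise online-to-batch conversion). *Let Assumption 2.1 hold, $\varepsilon\in(0,1/5]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $j$,*
$$\mathrm{fp}_j(\hat h)\le(1+9\varepsilon)\,\mathrm{fp}_j(\bar h)+\frac{c\Delta\ln(m/\delta)}{\varepsilon n}+4\,\mathrm{Err}_j,$$
*and the same inequality holds for $\mathrm{fn}_j$.*

For constant $\Delta$, this has the form of a Chernoff bound and a union bound for one classifier fixed in advance, although $2m$ parameters were fitted.

**Corollary 5.2** (Per-class scores). *Let $s_j$ be the recall, $F_1$ or Jaccard index of class $j$. Suppose that Assumption 2.1 holds and that $p_j\ge p_{\min}>0$ for all $j$. Put*
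$$\lambda=\sqrt{\frac{\Delta\ln(m/\delta)}{n\,p_{\min}}},\qquad\varepsilon=\min\{\lambda,1/5\}.$$
*With probability at least $1-\delta$,*
$$s_j(\hat h)\ge s_j(\bar h)-c\lambda-16\,\mathrm{Err}_j/p_j\qquad\text{for all }j.$$

Guarantees for the mixture therefore transfer to $\hat h$ for every nondecreasing Lipschitz function of these scores. Examples are macro-$F_1$, mean Jaccard index and their worst-class versions.

For nearly balanced multi-class problems, an exact CPE and fixed $\delta$, the loss is $O(\sqrt{m\ln m/n})$. Every learner already suffers a loss of this order in the worst case.

**Theorem 5.3** (Lower bound). *Let $m$ be even, $n\ge m\ln m$, and let $s_j$ be recall or $F_1$. Consider any learner that knows $\eta$, sees $n$ examples, and returns a possibly randomized classifier $\hat h$. There is a multi-class distribution with $p_{\min}\ge1/(2m)$, whose exact CPE satisfies Assumption 2.1, on which*
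$$\min_js_j(\hat h)\le\sup_h\min_js_j(h)-\frac1{40}\sqrt{\frac{m\ln m}n}$$
*with probability at least $1-e^{-\sqrt m/16}$.*

## 6 Conclusion

For the monotone utilities studied here and a CPE with a density, randomization at prediction time can be replaced by one random perturbation at training time.

We do not know whether the exponent $2/3$ is optimal. Lemma C.1 shows that a mixture attains $O(M/n)$ for every $m$, and our single rule attains that rate only for bounded $m$. Our guarantees concern the exact solution of (1), require a fixed CPE, and remain linear in its error. We have not evaluated the method empirically.

## A Auxiliary Facts

**Mecke's formula** [Last and Penrose, 2017, Theorem 4.1]. For the Poisson sample $S$, an independent input $x$, and measurable $F\ge0$,
$$\mathbb E\sum_{x'\in S}F(x',S-x')=\nu\,\mathbb E\,F(x,S).\tag{3}$$

**Chernoff bounds.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of
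$$\sum X_t\le e^{\varepsilon}\sum\mu_t+\frac\ell\varepsilon,\qquad\sum\mu_t\le e^{\varepsilon}\Big(\sum X_t+\frac\ell\varepsilon\Big)\tag{4}$$
fails with probability at most $e^{-\ell}$. This is Markov's inequality for the supermartingales $\exp(z\sum X_t-(e^z-1)\sum\mu_t)$ with $z=\pm\varepsilon$. The same bounds hold for the sum of a fixed $[0,1]$-valued function over $S$, with its expectation in place of $\sum\mu_t$.

**Smooth concave functions** [Nesterov, 2004, Theorem 2.1.5]. A concave function with $M$-Lipschitz gradient on the whole space satisfies
$$\psi(C')\le\psi(C)+\nabla\psi(C)\cdot(C'-C)-\frac{\|\nabla\psi(C)-\nabla\psi(C')\|^2}{2M}.\tag{5}$$

**Lemma A.1.** *The projection $\Pi_{\Theta_0}$ is 1-Lipschitz in $\|\cdot\|_{\max}$.*

*Proof.* The projection acts row by row. On row $i$, with entries $v_1,\dots,v_m$, it sets the diagonal entry to the unique root $z$ of
$$z=v_i+\sum_{j\ne i}(v_j-z)_+,$$
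and the other entries to $\min\{v_j,z\}$. This map preserves the coordinatewise order and commutes with adding a constant to all entries. These two properties imply the claim. □

## B Perturbed Cost Fitting: Proofs

### B.1 Proof of Lemma 3.1

Write $\Theta=\{\theta:v_i\cdot\theta\ge b_i\text{ for all }i\}$. For $s>0$, smooth (1) in two ways:

- Replace each maximum by $f_x(\theta)=s\ln\sum_{\hat y}\exp(\theta\cdot a(x,\hat y)/s)$.
- Replace the constraint by the penalty $s^{-1}\sum_i(b_i-v_i\cdot\theta)_+^3$.

The objective becomes $\Phi_S(\theta)-\theta\cdot\xi$, where $\Phi_S$ is twice continuously differentiable and strongly convex. Its gradient is a diffeomorphism of $\mathbb R^d$, and the minimizer solves $\nabla\Phi_S(\theta)=\xi$. If $\pi$ is the density of $\xi$, the minimizer therefore has density
$$\pi(\nabla\Phi_S(\theta))\,\det\nabla^2\Phi_S(\theta).$$

Now $\Phi_{S+x}=\Phi_S+f_x/\nu$. Since $\|\nabla f_x\|_1\le\Delta$ and $\pi(\xi)\propto\exp(-\varepsilon\nu\|\xi\|_1/\Delta)$, inserting $x$ multiplies the first factor by at least $e^{-\varepsilon}$. Since $\nabla^2f_x\succeq0$, it does not decrease the second factor. This proves the inequality for the smoothed problems.

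Fix $\xi$ and let $s\to0$. Each $f_x$ exceeds the corresponding maximum by a number in $[0,s\ln|\mathcal Y|]$. Comparison with the solution of (1) shows that the smoothed minimizers and their penalties stay bounded. Every limit point is thus feasible and optimal for (1), so it equals $\hat\theta$.

The laws of the minimizers therefore converge weakly, for both $S$ and $S+x$. The inequality passes to the limit for bounded continuous nonnegative test functions, and hence holds for Borel sets. □

### B.2 Proof of Theorem 3.2

Put $q=e^{-\varepsilon}$. For measurable $g\ge0$, apply (3) to $F(x,S)=\int g(x,S,\theta)\,P_{S+x}(d\theta)$ and use Lemma 3.1. This gives
$$\mathbb E\sum_{x\in S}g(x,S-x,\hat\theta)\ \ge\ q\nu\,\mathbb E\,\mathbb E_x\,g(x,S,\hat\theta),\tag{6}$$
where $\mathbb E_x$ averages over a fresh input. Both parts follow from (6).

**Part (i).** For $t\ge0$, define
$$W_t(S,\theta)=\exp\Big(-t\sum_{x\in S}u(x,\theta)+q\nu\,\mathbb E_x\big[1-e^{-tu(x,\theta)}\big]\Big).$$
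Take $g(x,S,\theta)=u(x,\theta)e^{-tu(x,\theta)}W_t(S,\theta)$. Then
$$\partial_tW_t(S,\theta)=-\sum_{x\in S}g(x,S-x,\theta)+q\nu\,\mathbb E_x\,g(x,S,\theta).$$
This derivative is bounded in absolute value by $(N+\nu)e^\nu$, so we may differentiate under the expectation. By (6), $\mathbb E\,W_t(S,\hat\theta)$ is nonincreasing in $t$. Hence
$$\mathbb E\,W_t(S,\hat\theta)\le1\qquad\text{for all }t\ge0.\tag{7}$$
Markov's inequality at $t=\varepsilon$, together with $1-e^{-\varepsilon u}\ge\varepsilon e^{-\varepsilon}u$, proves (i).

**Part (ii).** If $x$ is not tied at $\theta$, let $v(x,\theta)$ be its optimal outcome vector minus $\bar a(\theta)$. If it is tied, let $v(x,\theta)=0$. Then $\|v\|\le2$ and $\mathbb E_xv=0$. Put $V(S,\theta)=\sum_{x\in S}v(x,\theta)$, and apply (6) to
$$g(x,S,\theta)=2\|V(S,\theta)\|-v(x,\theta)\cdot V(S,\theta)\ge0 .$$

Abbreviate $V=V(S,\hat\theta)$ and $v_x=v(x,\hat\theta)$. The right side of (6) equals $2q\nu\,\mathbb E\|V\|$. The sum on the left is
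$$\sum_{x\in S}\big(2\|V-v_x\|-v_x\cdot(V-v_x)\big)\le2N\|V\|+8N-\|V\|^2 .$$
Consequently,
$$\mathbb E\|V\|^2\le8\nu+2\,\mathbb E[(N-q\nu)\|V\|]\le8\nu+2\,\mathbb E(N-q\nu)^2+\tfrac12\mathbb E\|V\|^2 .$$
All terms are finite, and $\mathbb E(N-q\nu)^2\le\nu+\varepsilon^2\nu^2$. Thus
$$\mathbb E\|V\|^2\le20\nu+4\varepsilon^2\nu^2.\tag{8}$$

Next let $N'$ be the number of sample points not tied at $\hat\theta$. Apply (7) to the indicator of not being tied, whose mean is one. Since $1-e^{-t}\ge t-t^2/2$, the choice $t=z/\nu$ gives
$$\mathbb P(q\nu-N'\ge z)\le e^{-z^2/(2\nu)},\qquad\text{so}\qquad\mathbb E(q\nu-N')_+^2\le2\nu .$$
As $N-N'\le|N-q\nu|+(q\nu-N')_+$, we obtain
$$\big(\mathbb E(N-N')^2\big)^{1/2}\le\varepsilon\nu+(1+\sqrt2)\sqrt\nu.\tag{9}$$

Finally, splitting $S$ into untied and tied points gives
$$\nu\|A-\bar a(\hat\theta)\|\le\|V\|+2(N-N')+|N-\nu| .$$
Minkowski's inequality with (8) and (9) proves (ii), because $\sqrt{20}+2(1+\sqrt2)+1<11$. □

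## C Concave Utilities: Proofs

### C.1 Proof of Proposition 4.1

Let the input type $z$ be uniform on $\{2,\dots,m\}$, with $\eta=(e_1+e_z)/2$, and let $p=\mathbb E\eta$. Fix an irrational $\alpha\in(0.49,0.51)$, and set
$$\psi(C)=\operatorname{tr}C-\tfrac12\|Ce_1-\alpha p\|^2 .$$
Its gradient is $I+ge_1^\top$, where $g=\alpha p-Ce_1\in[-1,1]^m$ on $\mathcal C$. Thus $\psi$ is monotone, concave and 1-smooth. Every classifier has trace at most $1/2$. Predicting class 1 with probability $\alpha$, and class $z$ otherwise, attains $\psi=1/2$.

On type $z$, the gradient rule predicts class 1 if $g_1+g_z>0$, and class $z$ if $g_1+g_z<0$. All unobserved types share the margin
$$s=g_1+\frac{\alpha}{2(m-1)}.$$

In case (a), $C_{11}$ is rational, so $s\ne0$.

In case (b), some observed type $z$ is assigned to class 1 with positive probability. Otherwise $g=\alpha p$, and moving mass to class 1 would increase $\psi$. For this type, optimality gives $g_1+g_z\ge0$, while $g_z<\alpha p_z$. Hence $s>0$.

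In both cases, either all unobserved types go to class 1 or none do. They have total mass at least $3/4$, so the population entry $C_{11}$ is at least $3/8$ or at most $1/8$. It differs from $\alpha p_1=\alpha/2$ by at least $0.12$, and the regret is at least $0.0072$.

To obtain a density, keep $\psi$ and replace $\eta$ by $(1-\rho)\eta+\rho\zeta$, where $\zeta$ is uniform on the simplex and is part of the input. At $\rho=0$ there are finitely many type, label and prediction sequences, so $|s|$ is bounded away from zero. In case (b), the column $Ce_1$ is unique by strict concavity, and hence continuous in the sample. A label outside $\{1,z\}$ occurs with probability at most $n\rho$. The regret therefore exceeds $1/200$ for small $\rho$. □

### C.2 A lower model of the utility

Let $\mathcal K$ be the closure of the convex set of matrices $\widehat C(h)$. Let $C^\star$ maximize $\psi$ on $\mathcal K$, and put $G^\star=\nabla\psi(C^\star)$. For $C\in\mathbb R^{m\times m}$, define
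$$Q(C)=\min_{G\in\Theta_0}\Big\{\psi(C_T)+G\cdot(C-C_T)+\frac{\|G-G_T\|^2}{2M}\Big\}.$$
This function is concave. Its gradient is the unique minimizer,
$$\nabla Q(C)=\Pi_{\Theta_0}\big(G_T+M(C_T-C)\big),\tag{10}$$
so $Q$ is $M$-smooth.

Let $h_t$ be the rule used at round $t$ of Algorithm 2. Put $w_t=2t/(T(T+1))$ and $\widetilde C=\sum_tw_t\widehat C(h_t)\in\mathcal K$.

**Lemma C.1.** *We have $Q\le\psi$ on $\mathcal C$, and $\mathbb E\,Q(\widetilde C)\ge\psi(C^\star)-10M/(T+1)$.*

*Proof.* For the first claim, take $G=\nabla\psi(C)$, which lies in $\Theta_0$ by monotonicity, and apply (5) with $C'=C_T$.

For the second, let $d_t=\psi(C^\star)-\mathbb E\psi(C_t)$. The rule $h_t$ maximizes the linearization at $C_{t-1}$ over $\mathcal K$, and $\mathcal C$ has squared diameter 2. Smoothness and concavity therefore give
$$d_t\le(1-\gamma_t)d_{t-1}+M\gamma_t^2.$$
By induction, $d_T\le4M/(T+1)$.

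The difference
$$Z=C_T-\widetilde C=\sum_tw_t\big(\hat\eta(x_t)\hat y_t^\top-\widehat C(h_t)\big)$$
is a sum of martingale differences. Hence $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\sum_tw_t^2\le2/(T+1)$.

Optimality of $C^\star$ gives $\mathbb E[G^\star\cdot(C_T-C^\star)]=\mathbb E[G^\star\cdot(\widetilde C-C^\star)]\le0$. By (5), it follows that $\mathbb E\|G_T-G^\star\|^2\le2Md_T$. Thus
$$\mathbb E[G_T\cdot Z]=\mathbb E[(G_T-G^\star)\cdot Z]\le d_T+\tfrac M2\mathbb E\|Z\|^2 .$$

Dropping the constraint in the definition of $Q$ gives
$$Q(\widetilde C)\ge\psi(C_T)-G_T\cdot Z-\tfrac M2\|Z\|^2.$$
The expectation of the right side is at least $\psi(C^\star)-2d_T-M\,\mathbb E\|Z\|^2$, which proves the claim. □

### C.3 Proof of Theorem 4.2

First suppose that $N$ fresh inputs are always available, and condition on the first $T$ rounds. Every $\theta\in\Theta$ has $\theta_{ii}\ge\theta_{ij}+\kappa$ for $j\ne i$, so its columns are distinct. By Assumption 2.1, ties have probability zero. With $\bar C=\widehat C(h_{\hat\theta})$, Theorem 3.2(ii) and $1/n\le c\varepsilon^2$ give
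$$\mathbb E\|A-\bar C\|^2\le c\varepsilon^2.\tag{11}$$
By (2) and (10),
$$\hat\theta=\kappa I+\nabla Q(A-\xi).\tag{12}$$

The matrix $\bar C$ maximizes $\hat\theta\cdot C$ on $\mathcal K$, and $\|\widetilde C-\bar C\|_1\le2$. For any matrix $B$, concavity and smoothness of $Q$ therefore yield
$$\begin{aligned}Q(\widetilde C)-Q(\bar C)&\le\nabla Q(B)\cdot(\widetilde C-\bar C)+\tfrac M2\|\bar C-B\|^2\\&\le2\|\nabla Q(B)-\hat\theta\|_{\max}+\tfrac M2\|\bar C-B\|^2.\end{aligned}\tag{13}$$

*Case $\varepsilon^3=\ln m/n$.* Take $B=A$. By (10), (12) and Lemma A.1,
$$\|\nabla Q(A)-\hat\theta\|_{\max}\le\kappa+M\|\xi\|_{\max}.$$
Moreover, $\mathbb E\|\xi\|_{\max}\le(1+2\ln m)/(\varepsilon\nu)\le c\varepsilon^2$.

*Case $\varepsilon^2=m/n$.* Take $B=A-\xi$. The first term of (13) is then $2\kappa$, and $\mathbb E\|\xi\|^2=2m^2/(\varepsilon\nu)^2=32\varepsilon^2$.

In both cases, (11) and (13) give $\mathbb E[Q(\widetilde C)-Q(\bar C)]\le cM\varepsilon^2$. By Lemma C.1,
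$$\psi(C^\star)-\mathbb E\psi(\bar C)\le cM\varepsilon^2.$$

We now account for overflow. Concavity and smoothness at $C_T$ give $\psi(C^\star)-\psi(\widehat C(h_{G_T}))\le M$. Since $\psi(C^\star)-\psi(\bar C)$ is always nonnegative, using the default rule on overflow adds at most $Me^{-\nu/3}\le cM\varepsilon^2$. Passing from $\widehat C$ to $C$, for both the comparator and the returned rule, adds $2L\,\mathrm{Err}$.

**Smoothness only on $\mathcal C$.** Subtract from each gradient the mean of its entries. This changes neither monotonicity nor the rules produced. Fix $C,C'\in\mathcal C$, and put
$$v=C-C',\qquad D=\psi(C)+\nabla\psi(C)\cdot(C'-C)-\psi(C').$$

Suppose first that $\psi$ is twice differentiable. Let $H_s$ be its Hessian, within the affine hull of $\mathcal C$, at $C'+sv$, and put $\varphi(s)=-v\cdot H_sv$. Then
$$\|H_sv\|^2\le M\varphi(s),\qquad D=\int_0^1s\varphi(s)\,ds.$$
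Splitting the integral of $H_sv$ at $s=1/n$ and applying Cauchy–Schwarz gives
$$\|\nabla\psi(C)-\nabla\psi(C')\|\le\frac{\sqrt2M}n+\sqrt{MD\ln n}.$$
Mollification in the relative interior, followed by continuity, removes the differentiability assumption.

Hence (5) holds on $\mathcal C$ with $M\ln n$ in place of $M$, up to an additive $2M/n^2$. We used (5) only twice, both times in Lemma C.1, so the bound grows by at most $4M/n^2$. □

## D Class-wise Linear-Fractional Utilities: Proofs

### D.1 Proof of Theorem 5.1

We first check that ties have probability zero at every $\theta\in\Theta$. The objectives of two distinct predictions differ by an affine function of $\hat\eta$, with coefficients $(\hat y_j-\hat y'_j)(\theta_j^{\mathrm{fp}}+\theta_j^{\mathrm{fn}})$. These are not all zero, and in the multi-class case they include both signs. The function is therefore nonconstant, and Assumption 2.1 applies.

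We may assume $\nu\ge3\ell$, since otherwise the claim is trivial for large $c$. Let $r(h)$ be the expected CPE-based error vector of $h$, and put
$$r^\circ=\frac1\nu\sum_{x\in S}\mathbb E_{\hat y\sim\bar h(x)}\,r(x,\hat y).$$
Each of the following inequalities fails in any given coordinate with probability at most $e^{-\ell}$:

1. $\hat r\le e^\varepsilon r(\bar h)+\sigma$;
2. $r(\bar h)\le e^\varepsilon(\hat r+\sigma)$;
3. $r^\circ\le e^\varepsilon r(\bar h)+\sigma$;
4. $|\xi|\le\Delta\sigma$;
5. $r(\hat h)\le e^{2\varepsilon}(-A+\sigma)$.

Items 1–3 follow from (4) and $T\ge\nu$. Item 4 is the Laplace tail bound. For item 5, apply Theorem 3.2(i) to one coordinate of the rule's error vector, set to zero on tied inputs. Its population mean is that coordinate of $r(\hat h)$. Its sum over $S$ is at most the corresponding coordinate of $-\nu A$.

Overflow also has probability at most $e^{-\ell}$. With probability at least $1-(10m+1)e^{-\ell}\ge1-\delta$, all five items hold and $N\le2\nu$. We work on this event.

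Items 2–4 and the definition of $b$ give $r^\circ\le b-\xi$. Let $J$ be the objective in (1). For $\theta\ge\mathbf 1$,
$$J(\theta)\ge\theta\cdot(b-\xi-r^\circ)+\frac{\|\theta-\mathbf 1\|^2}{2M}\ge\mathbf 1\cdot(b-\xi-r^\circ)+\frac{\|\theta-\mathbf 1\|^2}{2M}.$$
On the other hand, $J(\hat\theta)\le J(\mathbf 1)\le\mathbf 1\cdot(b-\xi)$. Hence
$$\|\hat\theta-\mathbf 1\|^2\le2M\|r^\circ\|_1\le4M\Delta,$$
which means $\|\hat\theta-\mathbf 1\|/M\le\sigma$. Condition (2) now gives
$$-A\le b-\xi+(\hat\theta-\mathbf 1)/M\le b+(\Delta+1)\sigma .$$
Combining this with items 5 and 1, we obtain
$$r(\hat h)\le e^{5\varepsilon}r(\bar h)+c\Delta\sigma.$$

For any classifier, the true and CPE-based versions of $\mathrm{fp}_j$ differ by at most $\mathrm{Err}_j$, and likewise for $\mathrm{fn}_j$. The theorem follows because $e^{5\varepsilon}\le1+9\varepsilon\le3$. □

### D.2 Proof of Corollary 5.2

Fix a class and omit its index. The three scores have the form
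$$s=\frac{p-\mathrm{fn}}{D},\qquad D=p-\mathrm{fn}+\alpha\,\mathrm{fp}+\beta\,\mathrm{fn},$$
where $(\alpha,\beta)$ is $(0,1)$, $(\tfrac12,\tfrac12)$ or $(1,1)$. In each case $D\ge p/2$.

Use unprimed symbols for $\bar h$ and primed symbols for $\hat h$. Let $\omega$ be the sum of the two additive terms in Theorem 5.1. Since $\mathrm{fn}\le p$ and $s\alpha\,\mathrm{fp}\le p$,
$$D'(s'-s)=-(1-s+s\beta)(\mathrm{fn}'-\mathrm{fn})-s\alpha(\mathrm{fp}'-\mathrm{fp})\ge-18\varepsilon p-2\omega .$$
Thus $s'\ge s-36\varepsilon-4\omega/p$. This is the claim when $\lambda\le1/5$. For $\lambda>1/5$ the claim is trivial. □

### D.3 Proof of Theorem 5.3

Set $\gamma=\frac1{16}\sqrt{m\ln m/n}\le\frac1{16}$. Divide the classes into $m/2$ equally likely pairs, and give pair $i$ an independent uniform sign $\omega_i$. Within pair $i$ there are three inputs:

- one certainly from the first class, with conditional probability $1/4+\omega_i\gamma$;
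- one certainly from the second class, with conditional probability $1/4-\omega_i\gamma$;
- one ambiguous input, on which the two classes are equally likely, with conditional probability $1/2$.

The function $\eta$ does not depend on the signs.

Giving the first class a fraction $1/2-\omega_i\gamma$ of the ambiguous input makes both recalls $3/4$. The fraction $1/2-4\omega_i\gamma$ makes both $F_1$ scores $3/4$. If the rarer class receives at most half of the ambiguous input, its recall and $F_1$ are at most
$$\frac{3/8-\gamma}{1/2-\gamma}\le\frac34-\frac\gamma2 .$$
A classifier with regret below $\gamma/2$ therefore identifies every sign.

Condition on the numbers $N_i$ of examples from each pair. At least $m/4$ pairs have $N_i\le4n/m$. The Kullback–Leibler divergence between the two signs is at most $32\gamma^2$ per example.

The Bayes error between two equally likely laws with divergence $K$ is at least $e^{-K}/4$ [Tsybakov, 2009, Lemma 2.6]. For these pairs it is thus at least $1/(4\sqrt m)$. The posterior factorizes over pairs, so all signs are identified with probability at most
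$$\big(1-\tfrac1{4\sqrt m}\big)^{m/4}\le e^{-\sqrt m/16}.$$

Finally, replace $\eta$ by $(1-\rho)\eta+\rho\zeta$ as in Section C.1. This gives a density, reveals nothing about the signs, and changes all scores by $O(m\rho)$, uniformly over classifiers. Since $\gamma/2=\frac1{32}\sqrt{m\ln m/n}$, taking $\rho$ small and choosing the worst sign vector proves the theorem. □
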